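\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\Zk}{\mathring{\mathbb Z}^k}
\newcommand{\one}{\mathbf 1}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\all}{\mathrm{all}}

\begin{document}
\title{Exact recovery in sparse nonparametric models under global
regularity constraints: the limits of separable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function $f$ of $d$ variables is observed in Gaussian white noise of intensity $\e$. Its ANOVA decomposition has fixed order $s$, at most $2\binom dk^{1-\beta}$ of its $k$-variate components are nonzero, and $d\to\infty$ with $\log d/\log\e^{-2}\to\alpha\in[0,\infty)$. Stepanova and Turcicova found the sharp boundary for identifying the nonzero components when each lies in a Sobolev ball. They attained it by a separable selector, which decides on each component from the data of that component alone. We study two extensions that they proposed: analytic classes, and regularity imposed on $f$ as a whole.

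For $f$ bounded and analytic in a strip, we find two sharp boundaries for the exact selection of interactions ($k\ge2$), one for separable selectors and one for all selectors. The first is governed by the Bohnenblust--Hille exponent $2k/(k+1)$. They agree if $\alpha=0$ and differ for every $\alpha>0$. Between them, every separable selector makes a power of $d$ errors in the worst case, while an adaptive two-stage selector has vanishing Hamming risk. For $f$ in a Sobolev ball, we show that the selection boundary drops to the detection boundary.

\textit{2020MSC}: Primary: 62G08, Secondary: 62C20, 62G20
\end{abstract}

\section{Introduction}

Many procedures for variable selection in high dimensions test each candidate separately and correct for multiplicity. In the standard sparse Gaussian models this is enough to reach the sharp selection boundary. In this article we show that it is not enough for a classical function class, and we compute the loss.

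We observe
\[
dX_\e(\mathbf t)=f(\mathbf t)\,d\mathbf t+\e\,dW(\mathbf t),\qquad \mathbf t\in[0,1]^d,
\]
where $dW$ is Gaussian white noise. The numbers $s\in\mathbb N$, $\sigma>0$ and $\beta\in(0,1)$ are fixed. Limits are taken as $\e\to0$, and we assume throughout that
\begin{equation}\label{growth}
d=d_\e\to\infty,\qquad \frac{\log d}{\log\e^{-2}}\to\alpha\in[0,\infty).
\end{equation}
Our starting point is Stepanova and Turcicova (2024), cited below as ST. For fixed $s$, their growth condition is (\ref{growth}) with $\alpha=0$.

\subsection{Sparsity conditions}

Let $\mathcal U_k$ be the family of $k$-element subsets of $\{1,\dots,d\}$, and put $N_k=\binom dk$ and $L_k=\log N_k$. We assume that
\begin{equation}\label{anova}
f(\mathbf t)=\sum_{k=1}^s\sum_{u\in\mathcal U_k}f_u(\mathbf t_u),\qquad
\int_0^1f_u(\mathbf t_u)\,dt_j=0\quad\text{for } j\in u.
\end{equation}
Put $\eta_u=\one(f_u\ne0)$, and call $u$ \textit{active} if $\eta_u=1$. For radii $r_k=r_{\e,k}>0$, the sparsity and separation condition at order $k$ is
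\begin{equation}\label{sparse}
\sum_{u\in\mathcal U_k}\eta_u\le2N_k^{1-\beta},\qquad
\|f_u\|_2\ge r_k\quad\text{for all active }u\in\mathcal U_k .
\end{equation}
ST require the number of active components to equal $N_k^{1-\beta}(1+o(1))$. We use an inequality because, under a global constraint, equality can make the class empty. We return to this point in Section~\ref{disc}.

\subsection{Regularity conditions}

In their concluding remarks, ST suggest studying bounded analytic functions, and also imposing regularity on $f$ itself in place of its components. Our main class combines the two suggestions.

For $s\ge2$, the \textit{analytic class} $\mathcal A(r)$ consists of the functions (\ref{anova}) that satisfy (\ref{sparse}) for $2\le k\le s$ and have a continuous extension to
\[
\mathbb S_\sigma=\{\mathbf z\in\mathbb C^d:\ |\operatorname{Im}z_j|\le\sigma/(2\pi),\ 1\le j\le d\}
\]
that is 1-periodic in each variable, holomorphic in the interior, and bounded by $1$ in modulus. The main effects ($k=1$) are otherwise arbitrary and are treated as a nuisance.

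The \textit{Sobolev class} $\mathcal S(r)$ consists of the functions (\ref{anova}) that satisfy (\ref{sparse}) for $1\le k\le s$ and
\[
\|f\|_{\sigma,2}^2=\sum_u\|f_u\|_{\sigma,2}^2\le1 .
\]
Here $\|\cdot\|_{\sigma,2}$ is the periodic Sobolev semi-norm, recalled in Section~\ref{seq}.

\subsection{Problem statement}

A \textit{selector} is a family $\tilde\eta=(\tilde\eta_u)$ of $\{0,1\}$-valued statistics. Its Hamming loss is $|\tilde\eta-\eta|=\sum_k\sum_{u\in\mathcal U_k}|\tilde\eta_u-\eta_u|$. The sum runs over $2\le k\le s$ for $\mathcal A(r)$ and over $1\le k\le s$ for $\mathcal S(r)$. A selector is \textit{exact} if the supremum of $\E_f|\tilde\eta-\eta|$ over the class tends to zero. We seek sharp conditions on the radii under which exact selectors exist.

\subsection{Sparse Gaussian sequence space model}\label{seq}

Let $\Zk=(\mathbb Z\setminus\{0\})^k$. For $l>0$ put $\phi_l(t)=\sqrt2\cos2\pi lt$ and $\phi_{-l}(t)=\sqrt2\sin2\pi lt$. For $u=\{j_1<\dots<j_k\}$ and $\ell=(l_1,\dots,l_k)\in\Zk$, let $\theta_\ell(u)$ be the coefficient of $f$ at $\prod_i\phi_{l_i}(t_{j_i})$. The observation is equivalent to
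\[
X_{u,\ell}=\theta_\ell(u)+\e\xi_{u,\ell},\qquad \ell\in\Zk,\quad u\in\mathcal U_k,\quad 1\le k\le s,
\]
with independent standard normal $\xi_{u,\ell}$. In these terms, $\|f_u\|_{\sigma,2}^2=\sum_\ell(2\pi|\ell|_2)^{2\sigma}\theta^2_\ell(u)$.

A selector is \textit{separable} if each $\tilde\eta_u$ is a function of $X_u=(X_{u,\ell})_\ell$ only. The selectors introduced in Section~1.4 of ST are separable by definition.

\subsection{Summary of the main results}

Put
\[
H=\frac{\log(1/\e)}\sigma,\qquad n_k=\frac{(2H)^k}{k!},\qquad
A_k=\frac{r_k^2}{2\e^2\sqrt{n_kL_k}} .
\]
Thus $A_k\sqrt{2L_k}$ is the usual signal strength $(\sum_\ell\theta_\ell^4/2\e^4)^{1/2}$ of a component of norm $r_k$ spread evenly over $n_k$ frequencies. For $*\in\{\sep,\all\}$, define
\[
G_k^{*}=\max_{0\le\gamma\le1-\beta}\,(1+\sqrt\gamma)\,\bigl(1-k\alpha\,\psi^{*}(\gamma)\bigr)_+^{k/2},
\]
where
\[
\psi^\sep(\gamma)=\gamma+\frac\gamma k,\qquad
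\psi^\all(\gamma)=\gamma+\min\Bigl(\gamma,\frac1k\Bigr).
\]
We prove the following under (\ref{growth}).
\begin{enumerate}
\item On $\mathcal A(r)$, the sharp boundary for separable selectors is $\min_{2\le k\le s}A_k/G_k^\sep=1$. Below it, every separable selector makes a power of $d$ errors in the worst case (Theorems~\ref{T1} and~\ref{T3}).
\item On $\mathcal A(r)$, the sharp boundary for arbitrary selectors is $\min_{2\le k\le s}A_k/G_k^\all=1$ (Theorems~\ref{T2} and~\ref{T4}).
\item On $\mathcal S(r)$, the sharp selection boundary equals the detection boundary and does not depend on $\beta$. Below it, the limiting minimax Hamming risk is an explicit integer-valued step function, which we determine away from its jumps (Theorem~\ref{T5}).
\end{enumerate}
If $\alpha=0$, then $G_k^\all=G_k^\sep=1+\sqrt{1-\beta}$, the constant found by ST. If $\alpha>0$ and $k\ge2$, then
\begin{equation}\label{strict}
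1<G_k^\all<G_k^\sep<1+\sqrt{1-\beta}.
\end{equation}
Indeed, $\sqrt\gamma$ has infinite slope at zero. So both maxima exceed $1$ and are attained at points $\gamma\in(0,1)$, where $0<\psi^\sep(\gamma)<\psi^\all(\gamma)$.

\subsection{Previous results}

Sharp selection boundaries under componentwise Sobolev constraints were obtained by Ingster and Stepanova (2014) and Butucea and Stepanova (2017) for additive models, by Stepanova and Turcicova (2025) for a single order $k$, and by ST for all orders up to $s$. The corresponding detection boundary is due to Ingster and Suslina (2015). In the Gaussian vector model, separable selectors attain the sharp boundary (Butucea et al., 2018). Butucea et al.\ (2023) showed, for a two-distribution model, that the exactly minimax selector is not separable. Under a monotone likelihood ratio, its risk is nevertheless tightly characterized by the best separable risk. We know of no earlier sharp selection boundary under a global regularity constraint.

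Raskutti et al.\ (2012) showed that a global bound on $f$ can improve estimation rates in sparse additive models. Eskenazis and Ivanisvili (2022) brought the inequality of Bohnenblust and Hille (1931) into learning theory, where they used it to count the large coefficients of a bounded low-degree function. Theorem~\ref{T1} uses the same idea. Theorem~\ref{T2} needs the finer mixed-norm inequality that goes back to Littlewood (1930).

The second stage of our selector is a Bonferroni rule with data-driven weights; see Ignatiadis and Huber (2021) for such rules. Our lower bounds use Ingster's random sign priors, block priors as in Butucea et al.\ (2023), and the Kahane--Salem--Zygmund argument (Kahane, 1985, Chapter~6).

\section{Construction of adaptive selectors}\label{constr}

The orders are treated one at a time, so we fix $k$ and write $N$, $L$, $r$ for $N_k$, $L_k$, $r_k$. Inequalities are asserted for all small $\e$. All $o(1)$ terms are uniform in $f$ and in the running indices, and $C$ denotes constants depending only on $s$ and $\sigma$.

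Let $k\ge2$, and put
\[
J=\lceil\log L\rceil,\qquad \zeta=1/J,\qquad H_+=H+\sqrt H,\qquad
n=\bigl\lceil(2H_+)^k/(k!\,J)\bigr\rceil .
\]
Then $Jn\sim n_k$. Also $n\ge L^{5/3}$, because $L=O(H)$. List $\Zk$ in order of nondecreasing $|\ell|_1$, and let $B_1,\dots,B_J$ be the first $J$ consecutive blocks of $n$ frequencies. Define $Y_u\in\mathbb R^J$ and its mean $v_u$ by
\[
Y_{u,i}=\frac1{2\sqrt{nL}}\sum_{\ell\in B_i}\Bigl(\frac{X_{u,\ell}^2}{\e^2}-1\Bigr),\qquad
v_{u,i}=\frac1{2\sqrt{nL}}\sum_{\ell\in B_i}\frac{\theta^2_\ell(u)}{\e^2}.
\]
With $\|\cdot\|$ the Euclidean norm, our \textit{separable selector} is
\begin{equation}\label{sel1}
\check\eta_u=\one\bigl(\|Y_u\|^2\ge1+\zeta\bigr).
\end{equation}

The second stage looks for variables that occur in many selected components with similar vectors $Y_u$, and lowers the threshold on those variables. Let $\mathcal C$ be a maximal $\zeta$-separated subset of the shell $\{c\in\mathbb R^J:1+3\zeta\le\|c\|\le2\}$, so that $\#\mathcal C\le(5J)^J$. For $c\in\mathcal C$ and $D\in\{1,2,4,\dots\}\cap[1,N]$, put
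\[
V(c,D)=\bigl\{j:\ \#\{u\in\mathcal U_k:\ u\ni j,\ \|Y_u-c\|\le2\zeta\}\ge D/4\bigr\}.
\]
There are at most $N^{\zeta/4}$ pairs $(c,D)$. The \textit{two-stage selector} sets $\hat\eta_u=1$ if $\check\eta_u=1$ or if, for some pair $(c,D)$,
\begin{equation}\label{sel2}
u\subseteq V(c,D)\qquad\text{and}\qquad
\|Y_u\|^2\ge\frac1L\log\binom{\#V(c,D)}k+\zeta .
\end{equation}
Otherwise $\hat\eta_u=0$. Neither selector depends on $\beta$ or on the radii.

The next two lemmas use nothing about the blocks except that they are disjoint and $n\ge L^{5/3}$.

\begin{lemma}\label{conc}
Let $F\subseteq\mathbb R^J$ be a Borel set. If $\|v_u\|\le6$, or if $F$ lies in the centered ball of radius $3$, then
\[
\P_f(Y_u\in F)\le N^{-\min\{\operatorname{dist}^2(v_u,F),\,4\}+\zeta^2/2}.
\]
\end{lemma}

\begin{proof}
For $Z\sim N(\vartheta,1)$ and $|\tau|<1/2$,
\[
\log\E e^{\tau(Z^2-1-\vartheta^2)}
=-\tau-\tfrac12\log(1-2\tau)+\frac{2\tau^2\vartheta^2}{1-2\tau}
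\le\frac{\tau^2(1+2\vartheta^2)}{1-2|\tau|}.
\]
Put $\delta=L^{-1/3}\ge\sqrt{L/n}$. For a unit vector $w$ and $0\le t\le2$, take $\tau=tw_i\sqrt{L/n}$ on $B_i$ and sum. This gives
\begin{equation}\label{mgf}
\log\E_f\exp\bigl(2tL\langle w,Y_u-v_u\rangle\bigr)\le t^2L\,\frac{1+4\delta\|v_u\|}{1-4\delta}.
\end{equation}
Suppose $\|v_u\|\le6$. If $\|Y_u-v_u\|\ge t$, then $\langle w,Y_u-v_u\rangle\ge(1-\delta)t$ for some $w$ in a $\delta$-net of the unit sphere with at most $(3/\delta)^J$ points. By Markov's inequality this event has probability at most $N^{-t^2+O(\delta)}$, and $\delta=o(\zeta^2)$. Take $t=\min\{\operatorname{dist}(v_u,F),2\}$.

If $\|v_u\|>6$, then (\ref{mgf}) with $t=1$ and $w=-v_u/\|v_u\|$ gives $\P_f(\|Y_u\|\le3)\le N^{-4}$.
\end{proof}

\begin{lemma}\label{fp}
Uniformly in $f$, the expected number of inactive $u\in\mathcal U_k$ selected by $\hat\eta$, and hence by $\check\eta$, tends to zero.
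\end{lemma}

\begin{proof}
For inactive $u$, Lemma~\ref{conc} gives
\begin{equation}\label{null}
\P_f(\|Y_u\|^2\ge x+\zeta)\le N^{-x-\zeta/2},\qquad 0\le x\le1.
\end{equation}
So the first stage contributes at most $N^{-\zeta/2}$.

Fix $(c,D)$, write $V=V(c,D)$, and let $V^u$ be the same set computed without $Y_u$. The event $\{\check\eta_u=0\}$ is independent of $V^u$ and has probability at least $1/2$. On this event $\|Y_u-c\|>2\zeta$, so $V=V^u$. By (\ref{null}), the probability that $\check\eta_u=0$ and (\ref{sel2}) holds is at most
\[
N^{-\zeta/2}\,\E_f\frac{\one(u\subseteq V^u)}{\binom{\#V^u}k}
\le2N^{-\zeta/2}\,\E_f\frac{\one(u\subseteq V)}{\binom{\#V}k},
\]
where $0/0=0$. The sum over $u$ is at most $2N^{-\zeta/2}$. The sum over all pairs $(c,D)$ is then at most $2N^{-\zeta/4}\to0$.
\end{proof}

It remains to control missed components, and here we use the bound on $f$. For $\mathcal E\subseteq\mathcal U_k$, put
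\[
\deg_{\mathcal E}(j)=\#\{u\in\mathcal E:u\ni j\},\qquad
\Sigma(\mathcal E)=\sum_{j=1}^d\sqrt{\deg_{\mathcal E}(j)} .
\]
For every $D>0$,
\begin{equation}\label{count}
\#\{j:\deg_{\mathcal E}(j)\ge D\}\le\frac{\Sigma(\mathcal E)}{\sqrt D},\qquad
\#\{u\in\mathcal E:\min_{j\in u}\deg_{\mathcal E}(j)\le D\}\le\sqrt D\,\Sigma(\mathcal E).
\end{equation}
Hence $\#\mathcal E\le(\Sigma(\mathcal E)/\sqrt D)^k+\sqrt D\,\Sigma(\mathcal E)$. The choice $\sqrt D=\Sigma(\mathcal E)^{(k-1)/(k+1)}$ gives
\begin{equation}\label{BH}
\#\mathcal E\le2\,\Sigma(\mathcal E)^{2k/(k+1)} .
\end{equation}

\begin{lemma}\label{deg}
Let $f\in\mathcal A(r)$ and $h\ge0$. If $\sum_{|\ell|_1>h}\theta_\ell^2(u)\ge\e^2$ for all $u\in\mathcal E$, then
\[
\Sigma(\mathcal E)\le C(1+h)^k\,e^{-\sigma h}/\e .
\]
\end{lemma}

\begin{proof}
We use the mixed Littlewood inequality (Littlewood, 1930; Bohnenblust and Hille, 1931). For every finite complex array $(T_{j_1\dots j_k})$,
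\begin{equation}\label{litt}
\sum_{j_1}\Bigl(\sum_{j_2,\dots,j_k}|T_{j_1\dots j_k}|^2\Bigr)^{1/2}
\le C\sup_{|z^{(i)}_j|\le1}\Bigl|\sum T_{j_1\dots j_k}z^{(1)}_{j_1}\cdots z^{(k)}_{j_k}\Bigr| ,
\end{equation}
with $C$ depending only on $k$, and likewise with any other index in the outer sum.

Fix $\ell\in\Zk$ and a coloring $\chi:\{1,\dots,d\}\to\{1,\dots,k\}$. For $j_i\in\chi^{-1}(i)$, let $T_{j_1\dots j_k}$ be the complex Fourier coefficient of $f$ at the frequency with entry $l_i$ in position $j_i$, $1\le i\le k$, and zeros elsewhere. Put $y_j=-\frac\sigma{2\pi}\operatorname{sign}l_{\chi(j)}$. For complex $z_j$ and $\omega_i$ of modulus at most $1$, define
\[
P(\omega)=\int_{[0,1]^d}f(\mathbf t+\mathrm i\mathbf y)\prod_{j=1}^d
\Bigl(1+\operatorname{Re}\bigl(\omega_{\chi(j)}z_je^{-2\pi\mathrm i\,l_{\chi(j)}t_j}\bigr)\Bigr)\,d\mathbf t .
\]
The product is a probability density, so $|P(\omega)|\le1$. By (\ref{anova}), $P$ is a polynomial of degree at most $s$ in $\omega_1,\bar\omega_1,\dots,\omega_k,\bar\omega_k$. Such polynomials form a fixed finite-dimensional space, so the coefficients of $P$ are bounded by $C$. The coefficient of $\omega_1\cdots\omega_k$ is
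\[
2^{-k}e^{\sigma|\ell|_1}\sum T_{j_1\dots j_k}z_{j_1}\cdots z_{j_k}.
\]
Therefore the right side of (\ref{litt}) is at most $Ce^{-\sigma|\ell|_1}$.

For $u=\{j_1<\dots<j_k\}$, let $\hat f_\ell(u)$ be the complex Fourier coefficient with entry $l_i$ in position $j_i$. Let $\one_\chi(u)$ indicate that $\chi(j_i)=i$ for all $i$. On functions $b:\mathcal U_k\to\mathbb C$ consider the norm
\[
\|b\|_*=\sum_j\Bigl(\sum_{u\ni j}|b(u)|^2\Bigr)^{1/2}.
\]
Applying (\ref{litt}) once for each color gives $\|\one_\chi\hat f_\ell\|_*\le Ce^{-\sigma|\ell|_1}$. The average of $\one_\chi(u)$ over all colorings is $k^{-k}$, so by convexity $\|\hat f_\ell\|_*\le Ce^{-\sigma|\ell|_1}$.

The sum of squared coefficients over $|\ell|_1>h$ is the same in the real and complex bases. Hence $\e\one_{\mathcal E}\le\sum_{|\ell|_1>h}|\hat f_\ell|$, and
\[
\e\,\Sigma(\mathcal E)=\|\e\one_{\mathcal E}\|_*\le C\sum_{|\ell|_1>h}e^{-\sigma|\ell|_1}\le C(1+h)^ke^{-\sigma h}.\qedhere
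\]
\end{proof}

\section{Main results}

We first give the upper bounds for the analytic class, then the matching lower bounds, and finally the result for the Sobolev class. In Theorems~\ref{T1}--\ref{T4}, $s\ge2$ and the loss counts the orders $2\le k\le s$.

\subsection{Upper bounds on the maximum risks of $\check\eta$ and $\hat\eta$}

\begin{theorem}\label{T1}
Assume {\rm(\ref{growth})} and $\liminf_{\e\to0}\min_{2\le k\le s}A_k/G_k^\sep>1$. Then
\[
\lim_{\e\to0}\ \sup_{f\in\mathcal A(r)}\E_f|\check\eta-\eta|=0 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{fp}, it suffices to count the missed components of a fixed order $k$. Steps 1 and 2 will also serve for Theorem~\ref{T2}, so we write $G$ and $\psi$ without superscripts. Fix a number $A$ with $G_k<A<\liminf A_k$. Note that $A>1$.

\textit{Step 1: levels.} The \textit{level} of an active $u$ is the least $i\ge0$ such that
\[
\sum_{\ell\notin B_1\cup\dots\cup B_i}\theta_\ell^2(u)<\e^2 .
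\]
It is not zero, since $r/\e\to\infty$. We have $\#\{\ell\in\Zk:|\ell|_1\le h\}=2^k\binom{\lfloor h\rfloor}k\le(2h)^k/k!$. So the first $i$ blocks contain every $\ell$ with $|\ell|_1\le h_i:=H_+(i/J)^{1/k}$. At $h=h_J$ the bound in Lemma~\ref{deg} is less than $1$. Thus every active $u$ has a level in $\{1,\dots,J\}$.

Let $\mathcal E_i$ be the family of active sets of level $i$, and put $\mu_i=A\sqrt{J/i}$. For $u\in\mathcal E_i$, let $\tilde v_u$ be $v_u$ with the coordinates beyond the $i$th set to zero. Then $\|v_u-\tilde v_u\|=o(1)$. Since $Jn\sim n_k$,
\begin{equation}\label{mass}
\sum_{p\le i}v_{u,p}\ge\frac{r^2/\e^2-1}{2\sqrt{nL}}\ge A\sqrt J,
\qquad\text{and hence}\qquad \|v_u\|\ge\|\tilde v_u\|\ge\mu_i\ge A .
\end{equation}
If $\alpha=0$, then $A>1+\sqrt{1-\beta}$. By Lemma~\ref{conc}, the expected number of misses is then at most $N^{1-\beta-\min\{(A-1)^2,4\}+o(1)}\to0$. From now on let $\alpha>0$.

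\textit{Step 2: the size of each level.} Put
\[
g(\mu)=\frac{1-(A/\mu)^{2/k}}{k\alpha},\qquad \mu>0 .
\]
We have $N=\e^{-2k\alpha+o(1)}$ and $h_{i-1}/H=(A/\mu_i)^{2/k}+o(1)$. Lemma~\ref{deg} with $h=h_{i-1}$ therefore gives
\begin{equation}\label{Sig}
\Sigma(\mathcal E_i)\le N^{g(\mu_i)/2+o(1)},\qquad 1\le i\le J.
\end{equation}
The inequality $A>G_k$ says that $g(\mu)<\psi((\mu-1)^2)$ for $1\le\mu\le1+\sqrt{1-\beta}$. By continuity there are $\kappa>0$ and $\mu^*\in(1+\sqrt{1-\beta},2)$ such that
\begin{equation}\label{gap}
g(\mu)\le\psi((\mu-1)^2)-\kappa,\qquad 1\le\mu\le\mu^* .
\end{equation}
The expected number of misses among the components with $\|v_u\|\ge\mu^*$ is at most $N^{1-\beta-(\mu^*-1)^2+o(1)}\to0$.

\textit{Step 3: counting.} Now let $\psi=\psi^\sep$. The remaining components have levels with $\mu_i<\mu^*$. For these levels, (\ref{BH}), (\ref{Sig}) and (\ref{gap}) give
\[
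\#\mathcal E_i\le N^{\frac k{k+1}g(\mu_i)+o(1)}\le N^{(\mu_i-1)^2-\kappa/2+o(1)} .
\]
Each member of $\mathcal E_i$ is missed with probability at most $N^{-(\mu_i-1)^2+o(1)}$. Summing over the $J=N^{o(1)}$ levels completes the proof.
\end{proof}

By (\ref{strict}), the hypothesis of the next theorem is strictly weaker when $\alpha>0$.

\begin{theorem}\label{T2}
Assume {\rm(\ref{growth})} and $\liminf_{\e\to0}\min_{2\le k\le s}A_k/G_k^\all>1$. Then
\[
\lim_{\e\to0}\ \sup_{f\in\mathcal A(r)}\E_f|\hat\eta-\eta|=0 .
\]
\end{theorem}

\begin{proof}
We use Lemma~\ref{fp} and Steps 1 and 2 above with $\psi=\psi^\all$. Since $\hat\eta_u\ge\check\eta_u$, we may assume $\alpha>0$ and consider only the active $u$ with $\|v_u\|<\mu^*$. The difficulty is that other components may imitate these and inflate the sets $V(c,D)$.

\textit{Step 1: a distance bound.} For $u\in\mathcal E_i$ and $u'\in\mathcal E_{i'}$,
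\begin{equation}\label{geom}
\|\tilde v_u\|^2+\|\tilde v_u-\tilde v_{u'}\|^2\ge\tfrac12(\mu_i^2+\mu_{i'}^2).
\end{equation}
If $i'\ge i$, this follows from (\ref{mass}). If $i'<i$, both vectors lie in $\mathbb R^i$. Let $\Pi$ be the projection in $\mathbb R^i$ onto the orthogonal complement of $(1,\dots,1)$. By (\ref{mass}) and the Cauchy--Schwarz inequality,
\[
\|\tilde v_u\|^2\ge\mu_i^2+\|\Pi\tilde v_u\|^2,\qquad
\|\Pi\tilde v_{u'}\|^2\ge\Bigl(\sum_{p\le i'}v_{u',p}\Bigr)^2\Bigl(\frac1{i'}-\frac1i\Bigr)\ge\mu_{i'}^2-\mu_i^2 .
\]
Now (\ref{geom}) follows from $\|\Pi\tilde v_u\|^2+\|\Pi\tilde v_u-\Pi\tilde v_{u'}\|^2\ge\frac12\|\Pi\tilde v_{u'}\|^2$.

\textit{Step 2: an auxiliary function.} For $1\le\mu\le2$, put
\[
\Psi(\mu)=\min_{0\le t\le1}\Bigl\{\frac{t^2}k+(\mu-t)^2\Bigr\}
=\begin{cases}\mu^2/(k+1),&\mu\le1+1/k,\\ (\mu-1)^2+1/k,&\mu\ge1+1/k.\end{cases}
\]
For $\mu,\bar\mu\in[1,2]$ we have
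\begin{equation}\label{Psi}
\psi((\mu-1)^2)\le\Psi(\mu),\qquad \Psi(\bar\mu)\le\Psi(\mu)+\tfrac12(\bar\mu^2-\mu^2)_+ .
\end{equation}
The first inequality is clear when $\mu\ge1+1/k$. Otherwise $\mu\ge(k+1)(\mu-1)$, so $\Psi(\mu)\ge2(\mu-1)^2$. The second holds because the derivative of $\Psi$ with respect to $\mu^2$ is $1/(k+1)$ or $1-1/\mu$, and both lie in $[0,1/2]$.

\textit{Step 3: grouping.} Each $u$ under consideration has $1<A\le\|v_u\|<2$. Assign to it a point $c\in\mathcal C$ with $\|v_u-c\|\le\zeta$. Let $\mathcal G$ be the family of those $u$ with a given level $i$ and a given point $c$. For dyadic $D$, put
\[
\mathcal G_D=\{u\in\mathcal G:\ D\le\min_{j\in u}\deg_{\mathcal G}(j)<2D\}.
\]
There are $N^{o(1)}$ triples $(i,c,D)$. So it suffices to show that each nonempty $\mathcal G_D$ contributes at most $N^{-\kappa/4+o(1)}$ expected misses.

Write
\[
D=N^x,\qquad \mu=\|c\|,\qquad y=\mu-1,\qquad \gamma=\tfrac12(g(\mu_i)+x).
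\]
By (\ref{count}) and (\ref{Sig}), $\#\mathcal G_D\le N^{\gamma+o(1)}$. Since $\mu_i\le\min(\mu^*,\mu+\zeta)$, (\ref{gap}) gives
\begin{equation}\label{gi}
g(\mu_i)\le\psi(y^2)-\kappa+o(1).
\end{equation}
The first stage misses each $u\in\mathcal G$ with probability at most $N^{-y^2+o(1)}$. This settles the case $\gamma\le y^2-\kappa/4$, so assume that
\begin{equation}\label{case}
\gamma>y^2-\kappa/4 .
\end{equation}
As $\psi(y^2)\le2y^2$, (\ref{gi}) and (\ref{case}) give $x\ge\kappa/2-o(1)$. Hence $e^{-D/8}$ is smaller than every fixed negative power of $N$.

\textit{Step 4: the set $V(c,D)$.} By Lemma~\ref{conc}, each $u\in\mathcal G$ satisfies $\|Y_u-c\|\le2\zeta$ with probability at least $1/2$. By Hoeffding's inequality, a variable $j$ with $\deg_{\mathcal G}(j)\ge D$ lies outside $V(c,D)$ with probability at most $e^{-D/8}$.

Next, put $\lambda_j=\sum_{u'\ni j}\P_f(\|Y_{u'}-c\|\le2\zeta)$, and call $j$ \textit{heavy} if $\lambda_j>D/16$. A variable that is not heavy lies in $V(c,D)$ with probability at most $e^{(e-1)\lambda_j-D/4}\le e^{-D/8}$. We now count the heavy variables.

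For a level $i'$, put
\[
\bar\mu^2=\tfrac12(\mu_i^2+\mu_{i'}^2),\qquad \Delta=\min\{(\bar\mu^2-\mu^2)_+,\,4\}.
\]
Apply (\ref{geom}) with any $u\in\mathcal G$, and then Lemma~\ref{conc}. Each $u'\in\mathcal E_{i'}$ contributes at most $N^{-\Delta+o(1)}$ to $\lambda_j$. By (\ref{null}), all the inactive sets together contribute at most $1$. So a heavy $j$ has $\deg_{\mathcal E_{i'}}(j)\ge N^{x+\Delta-o(1)}$ for some $i'$. By (\ref{count}), (\ref{Sig}) and (\ref{sparse}), the number of such $j$ for a given $i'$ is at most $N^{b+o(1)}$, where
\[
b=\min\bigl\{\tfrac12(g(\mu_{i'})-x-\Delta),\ 1-\beta-x-\Delta\bigr\}.
\]
We claim that
\begin{equation}\label{key}
b+\gamma\le\Psi(\mu)-3\kappa/4+o(1).
\end{equation}

Suppose first that $\bar\mu\le\mu^*$, so that $\Delta=(\bar\mu^2-\mu^2)_+$. The function $g$ is concave in $\mu^2$. Using the first term in $b$, then (\ref{gap}) and (\ref{Psi}), we obtain
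\[
b+\gamma\le\frac{g(\mu_i)+g(\mu_{i'})-\Delta}2\le g(\bar\mu)-\frac\Delta2
\le\Psi(\bar\mu)-\kappa-\frac\Delta2\le\Psi(\mu)-\kappa .
\]

Suppose next that $\bar\mu>\mu^*$. Then $\Delta\ge(\mu^*)^2-\mu^2$. Since $\mu\le\mu^*+\zeta$,
\[
1-\beta-\Delta\le(\mu^*-1)^2-(\mu^*)^2+\mu^2=y^2-2(\mu^*-\mu)\le y^2+o(1).
\]
Using the second term in $b$ and $x=2\gamma-g(\mu_i)$, we obtain
\[
b+\gamma\le g(\mu_i)+y^2-\gamma+o(1).
\]
Now (\ref{key}) follows from (\ref{gi}), (\ref{case}) and (\ref{Psi}).

\textit{Step 5: conclusion.} Put $b^*=\Psi(\mu)-\gamma-\kappa/2$. By (\ref{key}) there are at most $N^{b^*}$ heavy variables. So, outside an event of probability at most $2de^{-D/8}$, the set $V(c,D)$ has at most $N^{b^*}$ elements and includes every $u\in\mathcal G_D$ as a subset. In particular $b^*\ge0$.

Put $t=\min(kb^*,1)^{1/2}$. Outside the exceptional event, (\ref{sel2}) selects every $u\in\mathcal G_D$ with $\|Y_u\|^2\ge t^2+\zeta$. By the definition of $\Psi$,
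\[
(\mu-t)^2\ge\Psi(\mu)-b^*=\gamma+\kappa/2 .
\]
By Lemma~\ref{conc}, the expected number of misses in $\mathcal G_D$ is at most
\[
N^{\gamma-(\mu-t)^2+o(1)}+2Nde^{-D/8}\le N^{-\kappa/2+o(1)}.\qedhere
\]
\end{proof}

\subsection{Lower bounds for separable selectors and for all selectors}

Let $(\vartheta_\ell)$ be a finitely supported sequence, depending on $\e$, such that
\begin{equation}\label{prior}
\max_\ell|\vartheta_\ell|\to0,\qquad \frac1{4L}\sum_\ell\vartheta_\ell^4\to\mu^2,\qquad \mu\in(0,\infty).
\end{equation}
To \textit{activate} $u$ means to set $\theta_\ell(u)=\pm\e\vartheta_\ell$ with independent uniform signs. Let $\P_1$ be the resulting law of $X_u$, and let $\P_0$ be its law when $u$ is inactive.

\begin{lemma}\label{NP}
Let $t>0$, and let $\varphi=\varphi_\e$ be possibly randomized tests with $\P_0(\varphi=1)\le N^{-t^2+o(1)}$. Then $\P_1(\varphi=0)\ge N^{-(\mu-t)_+^2-o(1)}$. If $\mu<t$, then $\P_1(\varphi=0)\to1$.
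\end{lemma}

\begin{proof}
The log-likelihood ratio is $\Lambda=\sum_\ell\{\log\cosh(\vartheta_\ell X_{u,\ell}/\e)-\vartheta_\ell^2/2\}$. For each real $p$ and $\xi\sim N(0,1)$, Taylor's formula gives
\[
\log\E\cosh^p(\vartheta\xi)=\tfrac12p\vartheta^2+\tfrac14p(p-1)\vartheta^4+O(\vartheta^6),\qquad\vartheta\to0 .
\]
Hence $L^{-1}\log\E_1e^{p\Lambda}=L^{-1}\log\E_0e^{(p+1)\Lambda}\to p(p+1)\mu^2$ for all real $p$. By the G\"artner--Ellis theorem (Dembo and Zeitouni, 1998, Theorem~2.3.6), under $\P_1$ the ratio $\Lambda/L$ obeys the large deviation principle with speed $L$ and rate $(x-\mu^2)^2/(4\mu^2)$.

Take $0<t'<t$ and $x=t'^2-(\mu-t')^2$. The rate at $x$ is $(\mu-t')^2$. We have
\[
\P_1(\varphi=0)\ge\P_1(\Lambda\le xL)-N^x\,\P_0(\varphi=1),
\]
and the last term is at most $N^{-(\mu-t')^2-(t^2-t'^2)+o(1)}$. If $\mu\ge t$, the first term on the right equals $N^{-(\mu-t')^2+o(1)}$, and we let $t'\uparrow t$. If $\mu<t$, choose $t'\in(\mu,t)$. Then $x>\mu^2$, and the first term tends to $1$.
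\end{proof}

For $1\le m\le N$, define the \textit{block prior} as follows. Choose $m$ disjoint subfamilies of $\mathcal U_k$, each of size $M=\lfloor N/m\rfloor$. Independently in each subfamily, activate one uniformly chosen member with probability $\varpi=\sqrt L/(1+\sqrt L)$, and none otherwise. Let $\pi_\e$ be the infimum of $\P_1(\varphi=0)$ over all tests with $\P_0(\varphi=1)\le L/N$.

\begin{lemma}\label{block}
Put $p_\e=\varpi\min\{\pi_\e,\sqrt L/(2m)\}$. Under the block prior, every selector satisfies
\[
\E|\tilde\eta-\eta|\ge mp_\e,\qquad \P(|\tilde\eta-\eta|=0)\le(1-p_\e)^m .
\]
\end{lemma}

\begin{proof}
Fix one subfamily. Let $\varphi_u$ indicate that $\tilde\eta$ selects $u$ and no other member of it. The data other than $X_u$ have the same law whether no member is active or only $u$ is. So $\varphi_u$ is a randomized test of $\P_0$ against $\P_1$. The events $\{\varphi_u=1\}$ are disjoint, and hence the probability of an error in this subfamily is at least
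\[
\frac\varpi M\sum_u\Bigl\{\frac M{\sqrt L}\,\P_0(\varphi_u=1)+\P_1(\varphi_u=0)\Bigr\}\ge p_\e .
\]
For the last step, note that each $u$ has either $\P_0(\varphi_u=1)>L/N$ or $\P_1(\varphi_u=0)\ge\pi_\e$, and that $M\ge N/(2m)$. This proves the first bound.

The posterior is a product over the subfamilies, whose data are independent. So the largest probability of being correct in all of them is the product of the largest probabilities of being correct in each.
\end{proof}

We now choose $(\vartheta_\ell)$ for the analytic class. Let $k\ge2$, let $A_k=A>0$ be constant, and fix $x\in(0,1)$. Put $h=xH$ and $\nu=\#\{\ell\in\Zk:|\ell|_1\le h\}\sim x^kn_k$, and set
\begin{equation}\label{flat}
\vartheta_\ell=\frac r{\e\sqrt\nu}\,\one(|\ell|_1\le h).
\end{equation}
An activated component has norm $r$. Since $\vartheta_\ell^2=O(\sqrt{L/n_k})\to0$, condition (\ref{prior}) holds with $\mu=Ax^{-k/2}$.

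\begin{lemma}\label{ksz}
Use {\rm(\ref{flat})} to activate at most $m$ given components that together involve at most $w\le d$ variables. With probability tending to one, uniformly in the choice of the components, their sum $f$ satisfies
\[
\sup_{\mathbb S_\sigma}|f|\le\sqrt{mw}\;\e^{1-x-o(1)} .
\]
\end{lemma}

\begin{proof}
By the maximum principle, it suffices to consider the $2^w$ tori on which $\operatorname{Im}z_j=\pm\sigma/(2\pi)$ for the variables involved. On each torus, $f$ is a trigonometric polynomial of degree at most $h$ in each variable. By Bernstein's inequality, $\sup|f|$ is at most twice the maximum of $|f|$ over a grid of mesh $1/\lceil4\pi hw\rceil$. There are at most $K=(2\lceil4\pi hw\rceil)^w$ grid points in all.

At each grid point, $f$ is a sum with independent signs, and the squared moduli of its terms add up to at most $S^2=2^kmr^2e^{2\sigma h}$. Apply Hoeffding's inequality to the real and imaginary parts. The maximum over the grid exceeds $S\sqrt{8\log K}$ with probability at most $4/K\to0$. Finally, $r=\e^{1-o(1)}$, $e^{\sigma h}=\e^{-x}$ and $\log K\le w\,\e^{-o(1)}$.
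\end{proof}

\begin{theorem}\label{T3}
Assume {\rm(\ref{growth})} and $\limsup_{\e\to0}\min_{2\le k\le s}A_k/G_k^\sep<1$. Then there is $\delta_0>0$ such that
\[
\lim_{\e\to0}\ \inf_{\tilde\eta\ \mathrm{separable}}\ \sup_{f\in\mathcal A(r)}\P_f\bigl(|\tilde\eta-\eta|\ge d^{\delta_0}\bigr)=1 .
\]
\end{theorem}

\begin{proof}
There is a constant $\lambda\in(0,1)$ such that, for each small $\e$, some order $k$ has $A_k\le\lambda G_k^\sep$. There are finitely many orders, and increasing $r_k$ shrinks the class. So we may fix $k$ and assume that $A_k=A=\lambda G_k^\sep$. All components of other orders are set to zero.

Write $\psi=\psi^\sep$. Since $A<G_k^\sep$, we can choose $\gamma$ and $x$ with
\begin{equation}\label{choice}
0<\gamma<1-\beta,\qquad 0<x<1-k\alpha\psi(\gamma),\qquad \mu=Ax^{-k/2}<1+\sqrt\gamma .
\end{equation}
Take $\delta_0>0$ so small that $\gamma-(\mu-\sqrt{1-2\delta_0})_+^2>2\delta_0$.

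Let $\tilde\eta$ be separable, and put $p_u=\P_0(\tilde\eta_u=1)$. Suppose that $\sum_{u\in\mathcal U_k}p_u\ge N^{2\delta_0}$. At $f=0$, the number of errors of order $k$ is a sum of independent indicators with mean at least $N^{2\delta_0}$. By Chebyshev's inequality it exceeds $d^{\delta_0}$ with probability tending to one.

Otherwise, put $w=\lfloor d^\gamma\rfloor$ and $m=\binom wk=N^{\gamma+o(1)}$. By averaging, there is a set $W$ of $w$ variables such that the mean of $p_u$ over its $k$-element subsets is at most $N^{2\delta_0-1}$. At least half of these subsets have $p_u\le2N^{2\delta_0-1}$. Activate all $m$ of them. Since $\tilde\eta$ is separable, the misses are independent. By Lemma~\ref{NP}, their expected number is at least $N^{2\delta_0}$. So there are at least $d^{\delta_0}$ misses with probability tending to one.

It remains to check that the random function lies in the class. Condition (\ref{sparse}) holds because $\gamma<1-\beta$. Also $mw=N^{\psi(\gamma)+o(1)}$. By Lemma~\ref{ksz} and (\ref{choice}), with probability tending to one,
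\[
\sup_{\mathbb S_\sigma}|f|\le\e^{1-x-k\alpha\psi(\gamma)-o(1)}\to0.\qedhere
\]
\end{proof}

\begin{theorem}\label{T4}
Assume {\rm(\ref{growth})} and $\limsup_{\e\to0}\min_{2\le k\le s}A_k/G_k^\all<1$. Then
\[
\lim_{\e\to0}\ \inf_{\tilde\eta}\ \sup_{f\in\mathcal A(r)}\P_f\bigl(|\tilde\eta-\eta|\ge1\bigr)=1,
\]
where the infimum is over all selectors.
\end{theorem}

\begin{proof}
Make the same reduction as in the previous proof, and choose $\gamma$ and $x$ satisfying (\ref{choice}) with $\psi=\psi^\all$. Use the block prior with $m=\lfloor N^\gamma\rfloor$. The active components involve at most $w=\min(km,d)$ variables, and $mw=N^{\psi(\gamma)+o(1)}$. By Lemma~\ref{ksz}, the prior gives mass $1-o(1)$ to $\mathcal A(r)$.

Lemma~\ref{NP} with $t=1$ gives $m\pi_\e\ge N^{\gamma-(\mu-1)_+^2-o(1)}\to\infty$. Hence $mp_\e\to\infty$, and Lemma~\ref{block} completes the proof.
\end{proof}

\subsection{The minimax risk under a global Sobolev constraint}

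Following ST, define $a_{\e,k}(r)>0$ by
\[
a^2_{\e,k}(r)=\frac1{2\e^4}\inf\Bigl\{\sum_{\ell\in\Zk}\theta_\ell^4:\
\sum_\ell(2\pi|\ell|_2)^{2\sigma}\theta_\ell^2\le1,\ \sum_\ell\theta_\ell^2\ge r^2\Bigr\}.
\]
We use the following known facts for fixed $k$ and $r\to0$ (Ingster and Suslina, 2005; ST, Section~2). First, $a_{\e,k}(r)\sim C(\sigma,k)\,r^{2+k/(2\sigma)}\e^{-2}$ with $C(\sigma,k)>0$. Second, the extremal $\theta_\ell^2$ is a nonincreasing function of $|\ell|_2$. It has $O(r^{-k/\sigma})$ nonzero terms, each of size $O(r^{2+k/\sigma})$.

If the Sobolev bound $1$ is replaced by a fixed $\rho>0$, then by scaling $a_{\e,k}(r)$ is replaced by
\begin{equation}\label{scale}
\rho\,a_{\e,k}(r/\sqrt\rho)\sim\rho^{-k/(4\sigma)}a_{\e,k}(r).
\end{equation}
In this subsection, $\check\eta$ is the selector (\ref{sel1}) for $1\le k\le s$ with different blocks. We list $\Zk$ by nondecreasing $|\ell|_2$ and take $n=\lceil n^*/\sqrt J\rceil$, where $n^*=(\e^4L)^{-k/(4\sigma+k)}$. Again $n\ge L^{5/3}$.

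\begin{theorem}\label{T5}
Assume {\rm(\ref{growth})}, $\max_kr_k\to0$, and
\[
\max_{1\le k\le s}\Bigl(\frac{\sqrt{2L_k}}{a_{\e,k}(r_k)}\Bigr)^{4\sigma/k}\to q\in[0,\infty)\setminus\{1,2,\dots\}.
\]
Then
\[
\lim_{\e\to0}\ \inf_{\tilde\eta}\sup_{f\in\mathcal S(r)}\E_f|\tilde\eta-\eta|
=\lim_{\e\to0}\ \sup_{f\in\mathcal S(r)}\E_f|\check\eta-\eta|=\lfloor q\rfloor .
\]
\end{theorem}

\begin{proof}
\textit{Upper bound.} Fix $q'\in(q,\lfloor q\rfloor+1)$. Decreasing the radii enlarges the class, so we may assume that $a_{\e,k}(r_k)\sim\sqrt{2L_k}\,(q')^{-k/(4\sigma)}$ for every $k$. Then $r_k^{-k/\sigma}\asymp n^*$.

Fix $k$ and $\rho>0$. Let $(\omega_\ell)$ be the sequence of squared extremal coefficients for the bound $\rho$, normalized by $\sum\omega_\ell^2=1$. It is supported in the $J$ blocks, and $n\max_\ell\omega_\ell^2=O(n/n^*)\to0$. Put $\bar\omega_i=\max_{\ell\in B_i}\omega_\ell$. By monotonicity, $n\sum_i\bar\omega_i^2\le1+n\max_\ell\omega_\ell^2=1+o(1)$.

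The admissible sequences $(\theta_\ell^2)$ form a convex set, and the extremal one is its element of least norm. So, by (\ref{scale}), every active $u\in\mathcal U_k$ with $\|f_u\|^2_{\sigma,2}\le\rho$ satisfies
\[
2\sqrt L\,(\rho q')^{-k/(4\sigma)}(1-o(1))\le\sum_\ell\omega_\ell\frac{\theta_\ell^2(u)}{\e^2}
\le2\sqrt{nL}\sum_i\bar\omega_iv_{u,i}\le2\sqrt L\,(1+o(1))\|v_u\| .
\]
That is, $\|v_u\|\ge(\rho q')^{-k/(4\sigma)}-o(1)$.

Choose $\rho_0>0$ so that $(\rho_0q')^{-k/(4\sigma)}>3$ for all $k$. By Lemma~\ref{conc}, the components with $\|f_u\|^2_{\sigma,2}\le\rho_0$ contribute $o(1)$ expected misses. At most $1/\rho_0$ components remain. Put $\rho_1=1/(\lfloor q\rfloor+1)$, so that $\rho_1q'<1$. Each remaining component with $\|f_u\|^2_{\sigma,2}\le\rho_1$ is missed with probability $o(1)$. At most $\lfloor q\rfloor$ components have $\|f_u\|^2_{\sigma,2}>\rho_1$. Together with Lemma~\ref{fp}, this bounds the risk of $\check\eta$ by $\lfloor q\rfloor+o(1)$.

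\textit{Lower bound.} Let $m=\lfloor q\rfloor\ge1$. Passing to subsequences, we may assume that the maximum in the statement is attained at a fixed $k$. Let $(\e\vartheta_\ell)$ be the extremal sequence for the bound $\rho=1/m$. Then $\max\vartheta_\ell^2=O(\sqrt{L/n^*})\to0$, and (\ref{prior}) holds with $\mu=(m/q)^{k/(4\sigma)}<1$. The block prior is supported on $\mathcal S(r)$. By Lemma~\ref{NP}, $\pi_\e\to1$. By Lemma~\ref{block}, the Bayes risk is at least $m-o(1)$.
\end{proof}

\section{Discussion}\label{disc}

Theorems~\ref{T1}--\ref{T4} show how far the approach of ST extends to the analytic class. Within (\ref{growth}), the constant $1+\sqrt{1-\beta}$ is correct if and only if $\alpha=0$, which is their growth condition. Separable selectors attain the sharp boundary under exactly the same condition.

As an example, take $s=2$, $\beta=1/2$ and $d=\lfloor\e^{-1/2}\rfloor$, so that $\alpha=1/4$. Then $1+\sqrt{1-\beta}\approx1.707$, whereas
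\[
G_2^\all=\max_{0\le y\le2^{-1/2}}(1+y)(1-y^2)=\frac{32}{27}\approx1.185,\qquad
G_2^\sep=\max_{0\le y\le2^{-1/2}}(1+y)\bigl(1-\tfrac34y^2\bigr)\approx1.232 .
\]
At $A_2=1.2$ the two-stage selector is exact, while every separable selector makes a power of $d$ errors for some $f$.

The two lower bounds explain the gap. A sum of $m$ random components on $w$ variables has supremum norm about $\sqrt{mw}$ times that of one component. Components packed onto few variables can therefore be spread over more frequencies, which makes each of them harder to test. A separable selector must cope with the densest packing, $w\approx m^{1/k}$, and this gives $\psi^\sep$. A general selector can locate those variables and lower its threshold there. Theorem~\ref{T2} shows that no mixture of packings and frequency profiles defeats this strategy. Scattered components, with $w\approx\min(m,d)$, are then least favorable, and they give $\psi^\all$.

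The gap does not come from the inequality in (\ref{sparse}). Suppose that $(s+1)(1-\beta)\alpha<1$ and that the $A_k$ are bounded, as in the example. Reserve $O(d^{1-\beta})$ variables. By Lemma~\ref{ksz} with small $x$, they carry a fixed function of supremum norm $o(1)$ on $\mathbb S_\sigma$ with $\lfloor N_k^{1-\beta}\rfloor$ admissible components of each order $2\le k\le s$. Add this function to the constructions in Theorems~\ref{T3} and~\ref{T4}, carried out on the other variables. Since $m=o(N^{1-\beta})$, both lower bounds then hold under the sparsity condition of ST. For large $\alpha$ that condition cannot be met near the boundary: by Lemma~\ref{deg} and (\ref{BH}), at most $C\e^{-2k/(k+1)}$ components of order $k$ have norm $\e$ or more.

For the Sobolev class, Theorem~\ref{T5} and monotonicity in the radii give the sharp selection boundary
\[
\min_{1\le k\le s}a_{\e,k}(r_k)/\sqrt{L_k}=\sqrt2 .
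\]
This is the detection boundary of Ingster and Suslina (2015), as recalled in Section~4 of ST. The extra factor $1+\sqrt{1-\beta}$ in the boundary of ST is thus due entirely to giving each component its own Sobolev ball.

\section{Concluding remarks}

For fixed $s$ and at most polynomial dimension, we have obtained sharp selection boundaries under two global regularity constraints, together with selectors that attain them without knowledge of $\beta$. We have not treated growing $s$ or unknown $\sigma$. We have also not treated the selection of main effects in the analytic class. When $\alpha>0$, a main effect has only $O(\log d)$ relevant frequencies, so the Gaussian tail exponents used here no longer apply.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bohnenblust, H. F. and Hille, E. (1931). On the absolute convergence of Dirichlet series. \textit{Ann. of Math.} 32, 600--622.
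\item Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. \textit{Ann. Statist.} 51; arXiv:2112.15042.
\item Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. \textit{Ann. Statist.} 46; arXiv:1512.01832.
\item Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. \textit{Electron. J. Stat.} 11; arXiv:1508.06660.
\item Dembo, A. and Zeitouni, O. (1998). \textit{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\item Eskenazis, A. and Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. \textit{Proc. STOC 2022}; arXiv:2109.10162.
\item Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. \textit{J. R. Stat. Soc. Ser. B} 83.
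\item Ingster, Yu. I. and Stepanova, N. A. (2014). Adaptive variable selection in nonparametric sparse regression. \textit{J. Math. Sci.} 199.
\item Ingster, Yu. I. and Suslina, I. A. (2005). On estimation and detection of smooth function of many variables. \textit{Math. Methods Statist.} 14.
\item Ingster, Yu. I. and Suslina, I. A. (2015). Detection of a sparse variable function. \textit{J. Math. Sci.} 206.
\item Kahane, J.-P. (1985). \textit{Some Random Series of Functions}, 2nd ed. Cambridge University Press.
\item Littlewood, J. E. (1930). On bounded bilinear forms in an infinite number of variables. \textit{Quart. J. Math.} 1, 164--174.
\item Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \textit{J. Mach. Learn. Res.} 13; arXiv:1008.3654.
\item Stepanova, N. and Turcicova, M. (2024). Adaptive exact recovery in sparse nonparametric models. arXiv preprint, November 2024.
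\item Stepanova, N. and Turcicova, M. (2025). Exact variable selection in sparse nonparametric models. \textit{Electron. J. Stat.} 19.
\end{list}

\end{document}
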